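\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\hL}{\widehat\Lambda}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Two Banks Suffice: Laplace-Pole Cascades Are Nearly\\
Bayes-Optimal for Balanced Markov Signals in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of the evidence in a noisy, non-Gaussian record can a bounded number
of stable poles retain? We study stationary finite-state Markov signals
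observed in continuous time through white Gaussian noise, assuming that each
hidden state has stationary probability at least $1/\kappa$. The model is a
cascade of two time-invariant pole banks with a squaring between them.
With $(\kappa/\varepsilon)^{O(1)}$ modes, one time-averaged nonlinear readout
detects the signal with a $1-\varepsilon$ fraction of the optimal false-alarm
exponent. The same state reproduces the optimal nonlinear estimate of the
signal with relative mean-square error $\varepsilon$. The number of modes
depends on neither the amplitude nor the jump rates.

For a record carrying at most $K$ nats against pure noise, the final state of
$(\kappa K/\varepsilon)^{O(1)}$ modes determines the likelihood ratio within
$\varepsilon$ in $L^1$. With a further factor $\log^2L$, one untrained cascade
serves all such signals whose jump rates are at most $L$ per record length.
The second bank is necessary. For every $\kappa\ge4$ and every $M$, there is a
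four-state signal in this class on which any single linear bank of $M$ modes,
with arbitrary bounded continuous pooled readouts, attains at most a
$10/\kappa$ fraction of the optimal exponent.
\end{abstract}

\section{Introduction}

A bank of stable poles is an inexpensive way to remember a signal. Its update
is linear, diagonal and independent of the data. Optimal inference usually has
none of these properties. For a hidden Markov signal, the Bayes recursion
multiplies noncommuting matrices that depend on the observations
\cite{wonham}. Replacing that recursion by pole banks therefore has a
statistical price, and one would expect the price to grow when the signal is
weak or evolves on widely separated time scales.

Ko, Kim, Kwon and Jung \cite{alphabet} recently showed that a small model with
two cascaded pole banks, called ALPHABET, is competitive on many time-series
tasks. They ask for a counterpart of model reduction in which the quantity to
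be preserved is discriminative information. Their theory shows that modal
energies identify second-order spectra and generically separate distinct ones.
It leaves several matters unresolved. Closeness to the Bayes oracle is
observed on a Gaussian example and is not proved. Non-Gaussian structure is
outside the theory, and additive noise is the clearest observed weakness. The
measured benefit of the second bank does not survive correction for multiple
comparisons.

We address these questions in the standard non-Gaussian model of filtering
theory, a finite-state Markov signal in white noise. We require the chain to be
\emph{$\kappa$-balanced}, meaning that no state has stationary probability
below $1/\kappa$. This leaves the amplitude unrestricted and allows jump rates
that differ by any number of orders of magnitude. Reversibility is not assumed.
The architecture is a simplified two-bank model. The first bank filters the
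observation, each of its modes is squared, and the second bank filters the
squares.

The reason two banks suffice is that the relevant time scale is set by
information. Cut the record into blocks that each carry little evidence
against pure noise. A block may still contain arbitrarily many jumps and
arbitrarily large signal energy. We show that its likelihood, given typical
hidden states at its endpoints, is nevertheless almost quadratic in the
observation. The quadratic kernel then factors into a function of the lag and
slowly varying functions of position. The first bank supplies the dependence
on the lag, and the second retains the dependence on position.

We prove three results. First, for balanced signals and records of bounded
information, the final state of the cascade is an approximately sufficient
statistic. Given a bound on the jump rates, the poles can be fixed in advance
at polylogarithmic cost (Theorem~\ref{thm:sufficiency}). Second, for records of
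unbounded length, mean pooling attains nearly the optimal detection exponent
with a number of modes that depends only on $\kappa$ and the accuracy
(Theorem~\ref{thm:pooled}). This also yields a uniform approximation of the
Wonham estimate. Third, no such bound holds for one linear bank, even with
exact arithmetic and nonlinear pooled readouts (Theorem~\ref{thm:onebank}).

\section{Related Work}

\paragraph{Pole banks and deep state-space models.}
Filter-bank covariances are classical spectral measurements \cite{three}, and
cascades of filters and pointwise nonlinearities underlie scattering
representations \cite{scattering}. One linear bank with a nonlinear readout
approximates any fading-memory operator \cite{boydchua}, and related
universality results hold for state-space networks \cite{wangxue,orvieto}.
In those results the size of the model depends on the target.
Theorem~\ref{thm:onebank} shows that, for one bank, this dependence is
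unbounded already on four-state signals with fixed $\kappa$.
Theorem~\ref{thm:pooled} shows that a second bank removes it. Recent depth
separations concern group tracking \cite{shakerinava} and function composition
\cite{zubic} at finite precision. Ours concerns statistical efficiency and
makes no assumption on precision.

\paragraph{Filtering and detection in white noise.}
The optimal filter for our signals is due to Wonham \cite{wonham}, and
Kailath's formula converts it into the likelihood ratio \cite{kailath}.
Low-order expansions of the likelihood for weak signals are classical
\cite{middleton}, and error exponents for Markov chains in noise are studied
in \cite{leong}. The closest earlier method is the Wiener chaos approach of
Ocone \cite{ocone} and of Lototsky, Mikulevicius and Rozovskii \cite{lmr}.
From the latter we take the idea of truncating the chaos expansion on
successive short blocks. Their error bounds concern a fixed model and depend
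on its generator and observation function. Homogenization results
\cite{imkeller} treat a prescribed limit of separated time scales. Here the
number of blocks is controlled by the relative entropy of the record,
uniformly over balanced generators and amplitudes, and the block statistics
are recovered from time-invariant poles. Sharan, Kakade, Liang and Valiant
\cite{sharan} use bounded past--future information to predict hidden Markov
models from a short window with small additive error. We use a similar restart
bound. For relative error the window must grow as the signal weakens, so its
contents still have to be compressed.

\section{The Two-Bank Cascade}

\paragraph{Notation and signals.}
Let $(X_t)_{t\in\R}$ be a stationary irreducible Markov chain on
$\{1,\dots,k\}$ with generator $G$ and stationary law $\pi$. For a real
function $h$ on the states, the signal and the observation are
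\begin{equation}
S_t=h(X_t),\qquad dY_t=S_t\,dt+dB_t,
\label{eq:observation}
\end{equation}
where $B$ is an independent Brownian motion. The noise level is absorbed into
$h$. For $\kappa\ge2$, the signal is \emph{$\kappa$-balanced} if
$\min_i\pi_i\ge1/\kappa$. In particular $k\le\kappa$. Its \emph{jump rates}
are the numbers $|G_{ii}|$.

We write $P,\E$ for probability and expectation under \eqref{eq:observation},
and $P_0,\E_0$ for pure noise. Let $\Lambda_T=dP/dP_0$ be the likelihood ratio
of the record on $[0,T]$. Its information and the information rate are
\[
D(T)=\E\log\Lambda_T,\qquad I=\lim_{T\to\infty}D(T)/T .
\]
The limit exists and is positive when $h\ne0$ (Lemma~\ref{lem:overlap}).
The Wonham estimate $\widehat S_t$ is the conditional mean of $S_t$ given all
observation increments up to time $t$.

\subsection{Pole dynamics}

A \emph{cascade with $M$ modes} is a list of pairs
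$(\lambda_m,\mu_m)\in\C^2$, $1\le m\le M$, with negative real parts.
Repeated poles are allowed. Its state $Z_t=(z_t,w_t)\in\C^{2M}$ evolves by
\begin{equation}
dz_{m,t}=\lambda_mz_{m,t}\,dt+dY_t,\qquad
dw_{m,t}=\bigl(\mu_mw_{m,t}+z_{m,t}^2\bigr)\,dt .
\label{eq:cascade}
\end{equation}
A \emph{single bank} consists of the first equation alone, with $Z_t=z_t$.
Each bank is the continuous-time form of the recurrence in \cite{alphabet},
and the complex square replaces the learned layer between the banks. The poles
are the only parameters. The \emph{zero-initialized} state starts from
$Z_0=0$. The \emph{stationary} state is obtained by running
\eqref{eq:cascade} from time $-\infty$.

\subsection{Terminal and pooled readouts}

Let $\clip$ be the projection of $\R$ onto $[-\frac12,\frac12]$. Our terminal
readout has the form
\begin{equation}
\hL(Z)=\pi^\top A_1(Z)\cdots A_n(Z)\mathbf 1,\qquad
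A_r(Z)_{ij}=(e^{GT/n})_{ij}\bigl(1+\clip\widehat g_r^{\,ij}(Z)\bigr),
\label{eq:readout}
\end{equation}
where each $\widehat g_r^{\,ij}$ is a real affine function of the state. This
readout is positive, bounded and continuous.

A \emph{pooled test} consists of a bounded continuous vector-valued function
$F$ of the state and an open set $\mathcal O$ containing the stationary mean of
$F$ under $P$. It runs the zero-initialized state and declares a signal on the
event
\[
\mathcal A_T=\Bigl\{\frac1T\int_0^TF(Z_t)\,dt\in\mathcal O\Bigr\}.
\]
Ergodicity gives $P(\mathcal A_T)\to1$. The \emph{false-alarm exponent} of the
test is $\liminf_T-T^{-1}\log P_0(\mathcal A_T)$. For a given cascade or single
bank, $\mathcal E$ denotes the supremum of these exponents over all pooled
tests.

\section{Statistical Properties of the Cascade}

Throughout, $C$ denotes an absolute constant. Proofs are in the appendix.

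\subsection{Approximate sufficiency of the final state}

\begin{theorem}[Likelihood recovery]
\label{thm:sufficiency}
Let $\kappa\ge2$, $K\ge1$, $\varepsilon\in(0,1)$ and $T>0$, and put
$\Theta=\kappa K/\varepsilon$.
\begin{enumerate}
\item[(a)] For every $\kappa$-balanced signal with $D(T)\le K$, there are a
cascade with at most $\Theta^C$ modes and a readout \eqref{eq:readout} with
$n\le\Theta^C$ such that the zero-initialized state satisfies
\begin{equation}
\E_0\bigl|\hL(Z_T)-\Lambda_T\bigr|\le\varepsilon .
\label{eq:l1}
\end{equation}
\item[(b)] For every $L\ge2$, there is one cascade with at most
$\Theta^C\log^2L$ modes that admits such a readout for every
$\kappa$-balanced signal with $D(T)\le K$ and jump rates at most $L/T$.
Its poles depend only on $(\kappa,K,\varepsilon,T,L)$.
\end{enumerate}
\end{theorem}

The hypothesis $D(T)\le K$ bounds neither the energy nor the number of jumps.
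A signal $\pm\gamma$ that changes sign at rate $1/2$ has $D(T)\le\gamma^4T$
(Appendix~\ref{app:onebank}). Taking $T=K\gamma^{-4}$ and $\gamma\to0$ makes
both quantities diverge while the bound in (a) stays fixed.

\begin{corollary}[Bayes risk]
\label{cor:bayes}
Consider finitely many $\kappa$-balanced classes, each with $D(T)\le K$.
Fix a prior, a finite set of decisions and a loss with values in $[0,1]$.
Take the union of the cascades in Theorem~\ref{thm:sufficiency}(a), or the
cascade in (b) if all jump rates are at most $L/T$. Then some decision rule
based on $Z_T$ has risk within $2\varepsilon$ of the Bayes risk for the entire
record. In the second case, the number of modes does not depend on the number
of classes.
\end{corollary}

\subsection{Pooled detection and nonlinear filtering}

On long records the information is unbounded, and the model accumulates it by
pooling. The value of pooling is limited by how well the state estimates the
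current signal.

\begin{proposition}[Limit on pooled tests]
\label{prop:converse}
For any cascade or single bank, with $Z_0$ its stationary state,
\begin{equation}
\mathcal E\le\tfrac12\E\bigl[\E[S_0\mid Z_0]^2\bigr]
\le\tfrac12\E\widehat S_0^{\,2}=I .
\label{eq:converse}
\end{equation}
Moreover, no sequence of tests on the full record whose detection probability
tends to one has a false-alarm exponent above $I$.
\end{proposition}

Two banks approach this limit uniformly over balanced signals.

\begin{theorem}[Uniform efficiency of mean pooling]
\label{thm:pooled}
For every nonzero $\kappa$-balanced signal and every $\varepsilon\in(0,1)$,
there are a cascade with at most $(\kappa/\varepsilon)^C$ modes and a bounded
continuous real function $F$ such that
\begin{equation}
\E F(Z_0)>(1-\varepsilon)I,\qquad
\sup_{T>0}\ \E_0\exp\int_0^TF(Z_t)\,dt<\infty .
\label{eq:pooled}
\end{equation}
The first expectation uses the stationary state, and the second bound holds
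from every initial state. Thus comparing the time average of $F$ with the
threshold $(1-\varepsilon)I$ is a pooled test with false-alarm exponent at
least $(1-\varepsilon)I$.
\end{theorem}

\begin{corollary}[Reduction of the Wonham filter]
\label{cor:filter}
The stationary state of the cascade in Theorem~\ref{thm:pooled} satisfies
\[
\E\bigl(\widehat S_t-\E[S_t\mid Z_t]\bigr)^2
\le\varepsilon\,\E\widehat S_t^{\,2}.
\]
\end{corollary}

The error is measured against the power of the optimal estimate. For weak
signals this is much smaller than the power of $S_t$, so the bound remains
informative as the signal-to-noise ratio tends to zero.

\section{One Bank versus Two}

To isolate the role of the second bank, we switch a weak, rapidly fluctuating
signal on and off slowly. Let $\xi_t\in\{-1,1\}$ change sign at rate $1/2$.
Let $O_t\in\{0,1\}$ be an independent gate that opens at rate $\delta p$ and
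closes at rate $\delta(1-p)$. Both are stationary, and
\begin{equation}
S_t=\gamma O_t\xi_t .
\label{eq:gated}
\end{equation}
For $0<p\le1/2$, this is a $(2/p)$-balanced signal with four hidden states.

\begin{theorem}[Inefficiency of a single bank]
\label{thm:onebank}
Let $0<p\le1/2$ and $0<\gamma\le p^2/1000$. For all sufficiently small
$\delta>0$, every single bank with $M\le1/(2\gamma^2)$ modes satisfies
\[
\mathcal E\le\tfrac12\E\bigl[\E[S_0\mid Z_0]^2\bigr]\le5pI
\]
on the signal \eqref{eq:gated}.
\end{theorem}

For example, take $p=1/100$. A cascade whose size is an absolute constant
attains $99\%$ of the optimal exponent for every $\gamma$ and $\delta$. Under
the conditions of the theorem, a single bank attains at most $5\%$, although
its permitted size diverges as $\gamma\to0$.

The gate is visible only through a small excess of energy sustained over a long
time. A limited number of linear measurements cannot reveal that excess, so a
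single bank must treat open and closed periods alike. A second bank can average
the squared output of the first and use the result to weight new evidence.

\section{Discussion and Limitations}

The theorems concern the continuous-time cascade \eqref{eq:cascade} with
nonlinear readouts. ALPHABET is discrete, applies a learned convolutional lift
before its first bank, and pools only quadratic moments. Our upper bounds
therefore do not certify that implementation. Likewise,
Theorem~\ref{thm:onebank} concerns a bank that is linear in the observation.
A nonlinear temporal lift in front of it could do part of the work of a first
bank.

The results establish the existence of poles and readouts in exact arithmetic.
They do not address training or numerical conditioning, and the exponent $C$
produced by the proof is large. The purpose is to determine what
time-invariant banks can retain. When data-dependent transitions are available,
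the Wonham filter is smaller and exact.

Two hypotheses mark the boundary of the upper bounds. Classification between
several signals is covered only when each carries at most $K$ nats against
noise. For unbounded records we treat detection against noise. Also, the bounds
deteriorate polynomially when some state is rare. We do not know whether a
bound in terms of $k$ and $\varepsilon$ alone is possible, or whether rare
states require further banks.

\section{Conclusion}

For balanced Markov signals in white Gaussian noise, two pole banks joined by a
square retain nearly all the information needed for detection and signal
estimation. Their size need not grow as the signal weakens or as its time
scales separate, and one linear bank has no such guarantee. In this setting
the number of banks required for a uniform reduction is exactly two.

\appendix

\section{Proofs}

\subsection{Conventions and cited results}

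Put $U_t=e^{tG}$ and $H=\operatorname{diag}(h)$. For matrices, $\|\cdot\|$ is
the maximum absolute row sum, so $\|U_t\|=1$ for $t\ge0$. The operator norm on
$L^2(\pi)$ is $\|\cdot\|_\pi$, and $\|A\|\le\sqrt\kappa\,\|A\|_\pi$.
A quantity is \emph{polynomial} if it is at most $\Theta^C$. Since $\Theta\ge2$,
this convention absorbs absolute constants.

Replacing $(G,h,Y_t)$ by $(TG,\sqrt T\,h,Y_{Tt}/\sqrt T)$ maps a record of
length $T$ to one of length $1$. It preserves likelihood ratios, multiplies
poles by $T$, and rescales the state coordinates. We may therefore choose the
unit of time.

For an independent copy $S'$ of the signal, define the \emph{overlap}
\[
R_t=\int_0^tS_sS'_s\,ds,\qquad \rho(t)=\E R_t^2 .
\]
Let $W_q(f)=\int_{s_1<\dots<s_q}f\,dY_{s_1}\cdots dY_{s_q}$. We use the
following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Wiener chaos} \cite{janson}. For any bounded signal
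independent of the noise,
$\Lambda_t=1+\sum_{q\ge1}W_q(\E S_{s_1}\cdots S_{s_q})$.
Under $P_0$ the terms are orthogonal, and the $q$th has squared norm
$\E R_t^q/q!$. Hence $\E_0\Lambda_t^2=\E e^{R_t}$. A variable $g$ of chaos
degree at most two satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$. A real
element of the second chaos has the form $\sum_jc_j(\Xi_j^2-1)$ with
independent standard normal $\Xi_j$.

\item[(F2)] \emph{Relative entropy.} For probability measures $P',P''$,
\[
\E_{P'}f\le\KL(P'\|P'')+\log\E_{P''}e^f,\qquad
P'(\mathcal A)\log\frac1{P''(\mathcal A)}\le\KL(P'\|P'')+\log2 .
\]
The law on $[0,T]$ of a Brownian motion with adapted drift $b_t$ has relative
entropy at most $\frac12\E\int_0^Tb_t^2\,dt$ with respect to Wiener measure
\cite{lehec}. For \eqref{eq:observation}, Kailath's formula \cite{kailath}
gives $D(T)=\frac12\int_0^T\E\bigl[\E[S_t\mid Y_{[0,t]}]^2\bigr]dt$.

\item[(F3)] \emph{Numerical range} \cite{crouzeix}. If $f$ is holomorphic near
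the numerical range of a matrix $A$ on $L^2(\pi)$, then $\|f(A)\|_\pi$ is at
most $1+\sqrt2$ times the maximum of $|f|$ on that range.

\item[(F4)] \emph{Jackson's theorem} \cite{devore}. A $1$-periodic function
with Lipschitz constant $\ell$ is uniformly within $C\ell/N$ of a trigonometric
polynomial of degree $N$.

\item[(F5)] \emph{Markovian projection} \cite[Corollary 3.7]{brunick}.
Let $dZ_t=b_t\,dt+\sigma\,dB_t$, where $\sigma$ is constant, $b$ is adapted
and $\E\int_0^t|b_s|\,ds<\infty$ for all $t$. Then
$dZ'_t=\bar b(t,Z'_t)\,dt+\sigma\,dB'_t$, with
$\bar b(t,Z_t)=\E[b_t\mid Z_t]$ for almost every $t$, has a weak solution with
the same one-time marginals as $Z$.
\end{enumerate}

\subsection{Information controls the overlap}

\begin{lemma}[Overlap bounds]
\label{lem:overlap}
For a $\kappa$-balanced signal, $I$ exists, is positive if $h\ne0$, and
\begin{equation}
tI-\log\kappa\le D(t)\le tI .
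\label{eq:restart}
\end{equation}
Suppose also that $D(1)\le K$ with $K\ge1$. For $0<b\le1/(2K)$, set
$a=36\kappa\sqrt{Kb}$. Then
\begin{equation}
\rho(b)\le81Kb,\qquad \Pr(|R_b|\ge x)\le3e^{-x/a}\quad(x\ge0).
\label{eq:tail}
\end{equation}
With $n_0=\lceil(144\kappa)^2K\rceil$, we have
\begin{equation}
\E_0\Lambda_l^2\le2^{n_0l}\qquad(l=1,2,\dots).
\label{eq:chisquare}
\end{equation}
\end{lemma}

\begin{proof}
Since $P_0$ has independent increments and $P$ has stationary increments,
$D(s+t)\ge D(s)+D(t)$. Conditioning on $X_s=i$ increases the mean of a
nonnegative variable by at most a factor $\kappa$. The Markov property thus
bounds $\Lambda_{s+t}$ by $\kappa$ times the product of the likelihood ratios
on $[0,s]$ and $[s,s+t]$. Hence $D(s+t)\le D(s)+D(t)+\log\kappa$.
Fekete's lemma gives \eqref{eq:restart}.

If $\rho(t)>0$, let $f$ be the second-chaos term of $\Lambda_t$ divided by its
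norm. Then $\E f=\E_0[\Lambda_tf]=\sqrt{\rho(t)/2}$. Write
$f=\sum_jc_j(\Xi_j^2-1)$ with $2\sum_jc_j^2=1$. The inequality
$-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$ gives
$\log\E_0e^{\theta f}\le\theta^2$ for $0<\theta\le1/4$. By (F2),
\[
\sqrt{\rho(t)/2}\le D(t)/\theta+\theta .
\]
In particular $D(t)>0$. Since $\rho(t)>0$ whenever $h\ne0$, this proves
positivity of $I$. If $D(t)\le1$, the choice $\theta=\sqrt{D(t)}/4$ gives
$\rho(t)\le37D(t)$. For $t\le1/(2K)$, superadditivity gives
$D(t)\le K/\lfloor1/t\rfloor\le2Kt\le1$. This proves the first bound in
\eqref{eq:tail}.

The tail bound follows from an iteration of Khasminskii's type \cite{khas}.
Start $(X,X')$ from any pair of states. That pair has stationary probability at
least $\kappa^{-2}$, so the conditional second moment of $R_s$ is at most
$(a/4)^2$ for every $s\le b$. Thus $\Pr(|R_s|\ge a/2)\le1/4$. If $\tau$ is the
first time that $|R|=a$, the strong Markov property gives
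\[
\tfrac34\Pr(\tau\le b)\le\Pr(|R_b|\ge a/2)\le\tfrac14 .
\]
Since $R$ is continuous, iteration gives
$\Pr(\sup_{s\le b}|R_s|\ge qa)\le3^{-q}$ for integers $q\ge0$. This proves the
tail bound from every initial pair, and hence in stationarity.

For $b=1/n_0$ we have $a\le1/4$, so
$\E e^{|R_b|}\le1+3a/(1-a)\le2$ from every initial pair. The Markov property
and (F1) give \eqref{eq:chisquare}.
\end{proof}

\subsection{Quadratic likelihoods on short blocks}

Until the end of Appendix~\ref{app:recovery}, take $T=1$ and assume
$D(1)\le K$. Divide $[0,1]$ into $n\ge n_0$ blocks of length $b=1/n$. A block
has hidden endpoints $(i,j)$ with probability $\omega_{ij}=\pi_i(U_b)_{ij}$.
Call the pair \emph{typical} if $\omega_{ij}\ge n^{-3}$.

Let $\Lambda_r^{ij}$ be the likelihood ratio on block $r$ given these
endpoints. For a typical pair, let $g_r^{ij}$ be the sum of its first and second
chaos terms. For other pairs put $g_r^{ij}=0$. Blocks are independent given all
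their endpoints, so
\[
\Lambda_1=\sum_{i_0,\dots,i_n}\pi_{i_0}\prod_{r=1}^n
(U_b)_{i_{r-1}i_r}\,\Lambda_r^{i_{r-1}i_r}.
\]
Define $\tL$ by replacing each $\Lambda_r^{ij}$ in this sum by
$\tL_r^{ij}=1+\clip g_r^{ij}$.

\begin{lemma}[Second-order truncation]
\label{lem:blocks}
There is a polynomial $n\ge n_0$, depending only on $(\kappa,K,\varepsilon)$,
such that $\E_0|\tL-\Lambda_1|\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix a typical pair and put $\bar a=a\log(3n^6)$, with $a$ as in
Lemma~\ref{lem:overlap}. Condition both signal copies to have these endpoints.
The copies remain independent, and the conditioning event has probability at
least $n^{-6}$. By \eqref{eq:tail}, the conditional probability that
$|R_b|\ge x$ is at most
\[
\min\{1,3n^6e^{-x/a}\}\le e^{1-x/\bar a}.
\]
The conditional $q$th absolute moment is therefore at most $e\,q!\,\bar a^q$.
Take $n$ large enough that $\bar a\le1/2$. Applying (F1) to the conditioned
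signal gives
\[
\E_0(g_r^{ij})^2\le2e\bar a,\qquad
\E_0(\Lambda_r^{ij}-1-g_r^{ij})^2\le2e\bar a^3,\qquad
\E_0(g_r^{ij})^6\le C\bar a^3 .
\]
Both $|x-\clip x|$ and its square are at most $32x^6$, and $\E_0g_r^{ij}=0$.
Consequently, with $\zeta=C\bar a^3$,
\[
\E_0(\Lambda_r^{ij}-\tL_r^{ij})^2\le\zeta,\qquad
|\E_0\tL_r^{ij}-1|\le\zeta .
\]
Note that $n\zeta\le C\kappa^3K^{3/2}n^{-1/2}\log^3n$, so we may assume
$n\zeta\le1$.

Since $\tL_r^{ij}\ge1/2$, the squared $L^2$ distance between the square roots
of $\Lambda_r^{ij}$ and $\tL_r^{ij}$ is at most $2\zeta$. Hence
$\E_0(\Lambda_r^{ij}\tL_r^{ij})^{1/2}\ge1-\frac32\zeta$.
Fix an endpoint sequence whose consecutive pairs are all typical. Let $\Pi$
and $\widetilde\Pi$ be the corresponding products of the $\Lambda_r^{ij}$ and
of the $\tL_r^{ij}$. Independence under $P_0$ gives
\[
\E_0\bigl(\Pi^{1/2}-\widetilde\Pi^{1/2}\bigr)^2
\le1+e^{n\zeta}-2\bigl(1-\tfrac32n\zeta\bigr)\le5n\zeta .
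\]
By Cauchy--Schwarz,
$\E_0|\Pi-\widetilde\Pi|\le(1+\sqrt e)\sqrt{5n\zeta}\le6\sqrt{n\zeta}$.
The remaining endpoint sequences have total probability at most
$\kappa^2n^{-2}$, and for each of them $\E_0|\Pi-\widetilde\Pi|\le1+e$. Thus
\[
\E_0|\tL-\Lambda_1|\le6\sqrt{n\zeta}+4\kappa^2n^{-2}.
\]
A polynomial $n$ meets all the requirements and makes this at most
$\varepsilon$.
\end{proof}

\subsection{Uniform estimates for the semigroup}

The next lemma starts from the standard derivation of a sector condition by
cycle decomposition; see \cite{klo}.

\begin{lemma}[Smoothness and exponential approximation]
\label{lem:semigroup}
For $t>0$ we have $\|GU_t\|\le\kappa^2/t$. For every $\eta_0\in(0,1)$, there are
$J\le\kappa$ numbers $\nu_q$ with negative real parts and matrices $C_q$ such
that
\begin{equation}
\int_0^\infty\Bigl\|e^{-v}U_v-\sum_{q=1}^JC_qe^{\nu_qv}\Bigr\|^2dv\le\eta_0^2 .
\label{eq:expsum}
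\end{equation}
If the jump rates are at most $L$, with $L\ge2$, one may instead choose numbers
$\nu_q$ that depend only on $(\kappa,L,\eta_0)$, with
$J\le C\kappa\log L\,\log(\kappa/\eta_0)$.
\end{lemma}

\begin{proof}
The stationary flow $(\pi_iG_{ij})_{i\ne j}$ is a nonnegative combination of
simple directed cycles. Consider
\[
\langle f,Gf\rangle_\pi=\sum_{i\ne j}\pi_iG_{ij}\bar f_i(f_j-f_i).
\]
By discrete Fourier expansion, a cycle of length $\ell\le\kappa$ contributes a
nonnegative combination of the numbers $e^{2\pi\ii q/\ell}-1$. Each such number
$z$ satisfies $-\Re z\ge|z|\sin(\pi/\ell)$. The numerical range of $G$ therefore
lies in the convex cone
\[
\mathcal K=\{z:|z|\le-\kappa\Re z\}.
\]
On this cone $|ze^{tz}|\le\kappa/(et)$, and (F3) gives the first claim.

Put $A=G-\mathrm{Id}$. For distinct $\nu_q$ in the open left half-plane, define
\[
\beta(z)=\prod_q\frac{z-\nu_q}{z+\bar\nu_q}.
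\]
Partial fractions in $s$ give
\[
\frac1{s-z}-\frac{\beta(z)}{(s-z)\beta(s)}=\sum_q\frac{c_q(z)}{s-\nu_q},
\]
where $c_q(z)$ is a constant multiple of $\beta(z)/(z-\nu_q)$. Set
$C_q=c_q(A)$. The error in \eqref{eq:expsum} has Laplace transform
$(s-A)^{-1}\beta(A)/\beta(s)$, and $|\beta|=1$ on the imaginary axis. By
Plancherel's theorem, each entry of the error has the same $L^2$ norm as the
corresponding entry of $e^{vA}\beta(A)$. The left side of \eqref{eq:expsum} is
thus at most $\kappa^3\|\beta(A)\|^2$.

Choose $k$ distinct numbers tending to the eigenvalues of $A$, counted with
multiplicity. The Cayley--Hamilton theorem gives $\beta(A)\to0$, which proves
\eqref{eq:expsum} with $J=k$.

If the jump rates are at most $L$, then $\mathrm{Id}+G/L$ is stochastic and
preserves $\pi$, so $\|G\|_\pi\le2L$. The numerical range of $A$ then lies in
$\{z\in\mathcal K:1\le|z|\le2L+1\}$. Take the numbers $-2^{q/N_0}$ for
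$0\le q\le N_0\log_2(4L+2)$. For each such $z$, at least $N_0$ of them have the
form $-r$ with $|z|\le r\le2|z|$, and then
\[
\Bigl|\frac{z+r}{z-r}\Bigr|^2
\le1-\frac{4r|z|}{\kappa(r+|z|)^2}\le1-\frac8{9\kappa}.
\]
All other factors of $\beta(z)$ have modulus at most one. By (F3),
$\|\beta(A)\|\le3\sqrt\kappa\,e^{-4N_0/(9\kappa)}$. It suffices to take
$N_0=\lceil C\kappa\log(\kappa/\eta_0)\rceil$.
\end{proof}

\subsection{Block kernels as cascade kernels}

For a block $[o,o+b]$ and endpoints $(i,j)$, define
\begin{align*}
f_1(s)&=\pi_i\bigl(U_{s-o}HU_{o+b-s}\bigr)_{ij},\\
f_2(s,u)&=\pi_i\bigl(U_{s-o}HU_{u-s}HU_{o+b-u}\bigr)_{ij}\qquad(s<u),
\end{align*}
and set both kernels to zero outside the block. These are the expectations of
$S_s$ and $S_sS_u$ restricted to the endpoint event. For a typical pair,
\begin{equation}
g_r^{ij}=\omega_{ij}^{-1}\bigl(W_1(f_1)+W_2(f_2)\bigr).
\label{eq:gkernel}
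\end{equation}
For kernels on $\{s\le1\}$ or on $\{s<u\le1\}$, put
$\|f\|_*^2=\int e^{2(1-s)}|f|^2$. The weight will control the influence of
observations before time zero.

\begin{lemma}[Kernel approximation]
\label{lem:kernels}
Let $n\ge n_0$ and $1/\eta\ge1$ be polynomial. There is a cascade with
polynomially many modes such that, for every block and every $(i,j)$, some
\[
\widehat f_1\in\operatorname{span}_m\{e^{\lambda_m(1-s)}\},\qquad
\widehat f_2\in\operatorname{span}_m\{e^{\mu_m(1-u)+\lambda_m(u-s)}\}
\]
satisfy $\|f_q-\widehat f_q\|_*\le\eta$ for $q=1,2$. If the jump rates are at
most $L$, the poles may be chosen to depend only on $(\kappa,K,n,\eta,L)$, with
at most $\Theta^C\log^2L$ modes.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds that do not involve the amplitude.}
Consider the kernels for a block of any length $b'\le b$. The square of a
restricted expectation is an expectation over two independent copies. Since
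$\rho(b')\le1$, summing over the endpoints gives
\[
\sum_{i,j}\int f_1^2\le\E|R_{b'}|\le1,\qquad
\sum_{i,j}\iint_{s<u}f_2^2\le\tfrac12\E R_{b'}^2\le1 .
\]
Every matrix satisfies $\|A\|^2\le\kappa^3\sum_{i,j}|\pi_iA_{ij}|^2$. The first
bound, with $b'=t$, therefore supplies $s\in[0,t]$ with
$\|U_sHU_{t-s}\|^2\le\kappa^3/t$. Multiplication by stochastic matrices does not
increase the norm, so
\begin{equation}
\|U_tHU_t\|^2\le\kappa^3/t\qquad(0<t\le b).
\label{eq:smoothedH}
\end{equation}
Now fix $t\le b/8$ and put $\Phi(v)=U_{2t}HU_vHU_{2t}$. For $v\ge t$, applying
\eqref{eq:smoothedH} at $t/2$ gives $\|\Phi(v)\|\le2\kappa^3/t$. For
$s,v\in[0,t]$ we have $\|\Phi(v)\|\le\|U_sHU_vHU_{2t-s-v}\|$. Integrating the
square over $s$ and $v$, and using the bound for $f_2$ with $b'=2t$, gives
$t\int_0^t\|\Phi\|^2\le\kappa^3$. Hence
\begin{equation}
\int_0^\infty e^{-2v}\|\Phi(v)\|^2dv\le3\kappa^6/t^2 .
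\label{eq:middle}
\end{equation}
If the jump rates are at most $L$, then $\|U_{b/L}^{-1}\|\le e^{2b}\le2$, and
\eqref{eq:smoothedH} also gives
\begin{equation}
\|H\|^2\le16\kappa^3nL .
\label{eq:Hbound}
\end{equation}

\emph{Step 2: removal of the boundary layers.}
Let $\chi:\R\to[0,1]$ have Lipschitz constant $1/t$, vanish outside
$[o+3t,o+b-3t]$, and equal one on $[o+4t,o+b-4t]$. Put
\[
f_1^\chi(s)=\chi(s)^2f_1(s),\qquad f_2^\chi(s,u)=\chi(s)\chi(u)f_2(s,u).
\]
To estimate the change, translate to $o=0$ and let $\mathcal B$ be the event
that both copies have endpoints $(i,j)$. Then
\[
\int_{s<4t}f_1^2=\E[\mathbf 1_{\mathcal B}R_{4t}],\qquad
\iint_{s<u,\ s<4t}f_2^2
=\E\bigl[\mathbf 1_{\mathcal B}\bigl(R_{4t}R_b-\tfrac12R_{4t}^2\bigr)\bigr].
\]
Both are at most $\sqrt{\rho(4t)}$. The same bounds hold on the regions where
the latest time variable exceeds $b-4t$. Thus
$\|f_q-f_q^\chi\|_*^2\le36e^2\sqrt{Kt}$. Fix $t$ with $1/t$ polynomial so that
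this is at most $\eta^2/4$.

Let $e_i$ denote the standard basis vectors, and define the row and column
vectors
\[
x(s)=\chi(s)\pi_ie_i^\top U_{s-o-2t},\qquad
y(u)=\chi(u)U_{o+b-u-2t}\,e_j ,
\]
taken to be zero where $\chi$ vanishes. Then
\begin{equation}
f_1^\chi(s)=x(s)U_{2t}HU_{2t}\,y(s),\qquad
f_2^\chi(s,u)=x(s)\Phi(u-s)y(u).
\label{eq:factor}
\end{equation}
On the support of $\chi$, the semigroup times in $x$ and $y$ are at least $t$.
By Lemma~\ref{lem:semigroup}, their entries have Lipschitz constant at most
$2\kappa^2/t$. They are also bounded by one and supported in $[0,1]$.

\emph{Step 3: approximation of the slow factors.}
Let $\varphi:\R\to[-1,1]$ be supported in $[0,1]$ with Lipschitz constant
$\ell$. For $\delta\in(0,1)$, set
\[
\alpha=2+\log(2e^2/\delta),\qquad \sigma_l=-\alpha+2\pi\ii l .
\]
The periodic extension of $v\mapsto e^{\alpha v}\varphi(1-v)$ from $[0,1]$ has
Lipschitz constant at most $e^\alpha(\alpha+\ell)$. By (F4), it is within
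$\delta$ of a trigonometric polynomial $\tau$ of degree
$N=\lceil Ce^\alpha(\alpha+\ell)/\delta\rceil$. The function
$\widehat\varphi(1-v)=e^{-\alpha v}\tau(v)$ is a combination of
$e^{\sigma_lv}$, $|l|\le N$. Its error is at most $\delta e^{-\alpha v}$ for
$0\le v\le1$ and at most $2e^{-\alpha\lfloor v\rfloor}$ for $v\ge1$. Therefore
\begin{equation}
|\varphi(s)-\widehat\varphi(s)|\le\delta e^{-2(1-s)}\qquad(s\le1).
\label{eq:slow}
\end{equation}
The degree $N$ is polynomial when $\ell$ and $1/\delta$ are.

Apply \eqref{eq:slow} entrywise to obtain $\widehat x$ and $\widehat y$. By
\eqref{eq:smoothedH} and \eqref{eq:factor}, $f_1^\chi$ has polynomial size and
Lipschitz constant. After rescaling it, \eqref{eq:slow} therefore also gives
$\widehat f_1$ with $\|f_1^\chi-\widehat f_1\|_*\le\eta/2$, provided $1/\delta$
is a sufficiently large polynomial.

\emph{Step 4: assembly of the cascade.}
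Apply Lemma~\ref{lem:semigroup} with $\eta_0=\delta/(1+\|H\|^2)$. For the
version with fixed poles, use $\eta_0=\delta/(1+16\kappa^3nL)$ and
\eqref{eq:Hbound}. In that version $J\le\Theta^C\log^2L$. In either case
\[
\widehat\Phi(v)=\sum_qe^{(1+\nu_q)v}\,U_{2t}HC_qHU_{2t}
\quad\text{satisfies}\quad
\int_0^\infty e^{-2v}\|\Phi-\widehat\Phi\|^2dv\le\delta^2 .
\]
Set $\widehat f_2(s,u)=\widehat x(s)\widehat\Phi(u-s)\widehat y(u)$. At time
$s$, all entries of $x,\widehat x,y,\widehat y$ are at most $9e^{-2(1-s)}$ in
modulus. Replacing one factor at a time gives, with $v=u-s$,
\[
e^{1-s}\bigl|f_2^\chi-\widehat f_2\bigr|
\le C\kappa\,e^{-3(1-u)}e^{-v}
\bigl(\delta\|\Phi(v)\|+\|\Phi(v)-\widehat\Phi(v)\|\bigr).
\]
By \eqref{eq:middle}, $\|f_2^\chi-\widehat f_2\|_*\le C\kappa^4\delta/t$. This is
at most $\eta/2$ for a polynomial $1/\delta$.

Finally, $\widehat f_2$ is a combination of the kernels
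$e^{\mu(1-u)+\lambda(u-s)}$ with
\[
\lambda=\sigma_l+1+\nu_q,\qquad \mu=\sigma_l+\sigma_{l'},\qquad |l|,|l'|\le N .
\]
All these poles have negative real parts. Add the pairs $(\sigma_l,-1)$ to
represent $\widehat f_1$. The resulting list has at most $(J+1)(2N+1)^2$ pairs,
and it is the same for every block and every $(i,j)$.
\end{proof}

\subsection{Recovery of the likelihood from the state}
\label{app:recovery}

Integrals in this subsection start at time $0$ for the zero-initialized state
and at $-\infty$ for the stationary state. In the latter case they converge in
$L^2$, because the signal is bounded and the kernels decay exponentially.

We have $W_1(e^{\lambda_m(1-s)})=z_{m,1}$. It\^o's formula applied to
$e^{\mu_m(1-u)}z_{m,u}^2$ gives
\begin{equation}
2W_2\bigl(e^{\mu_m(1-u)+\lambda_m(u-s)}\bigr)
=z_{m,1}^2-(2\lambda_m-\mu_m)w_{m,1}-\int e^{\mu_m(1-u)}du .
\label{eq:ito}
\end{equation}
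Thus $W_1(\widehat f_1)+W_2(\widehat f_2)$ is affine in the coordinates
$z_{m,1}$, $z_{m,1}^2$ and $w_{m,1}$.

To obtain a function that is affine in the state itself, add for each $m$ the
pair $(\lambda_m,-\Omega)$, and call its second coordinate $w'_m$. This doubles
the number of modes. Identity \eqref{eq:ito} for the added pair reads
\[
z_{m,1}^2=(2\lambda_m+\Omega)w'_{m,1}+\text{const}
+2W_2\bigl(e^{-\Omega(1-u)+\lambda_m(u-s)}\bigr).
\]
Hence the integral $W_2$ of the kernel
\begin{equation}
\bigl(e^{\mu_m(1-u)}-e^{-\Omega(1-u)}\bigr)e^{\lambda_m(u-s)}
\label{eq:difference}
\end{equation}
is exactly affine in the enlarged state, for any $\Omega>0$. We fix $\Omega=4$.

It remains to place $\widehat f_2$ in the span of \eqref{eq:difference}. In
Step~3 above we have $y(1)=0$, so subtracting the constant $\tau(0)$ from each
trigonometric polynomial for $y$ at most doubles its error. Running that step
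with twice the degree, we may therefore assume $\widehat y(1)=0$. For each pair
of indices $(l,q)$, the coefficients of $\widehat f_2$ then sum to zero over
$l'$. The terms containing $e^{-\Omega(1-u)}$ cancel, so $\widehat f_2$ is a
combination of the kernels \eqref{eq:difference}.

For typical pairs, define
\[
\widehat g_r^{\,ij}=\omega_{ij}^{-1}\Re\bigl(W_1(\widehat f_1)+W_2(\widehat f_2)\bigr),
\]
and put $\widehat g_r^{\,ij}=0$ otherwise. These are real affine functions of
$Z_1$, whose constant terms depend on the initialization. They define the
readout \eqref{eq:readout}. Let
$\Delta=\sum_{r,i,j}|g_r^{ij}-\widehat g_r^{\,ij}|$. Since
$\log(1+\clip x)$ has Lipschitz constant $2$,
\begin{equation}
e^{-2\Delta}\tL\le\hL(Z_1)\le e^{2\Delta}\tL,\qquad
\max\{\tL,\hL(Z_1)\}\le2^n .
\label{eq:ratio}
\end{equation}
Let $P_*$ be the law under which the signal is present on $(-\infty,0]$ and
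absent on $[0,1]$.

\begin{lemma}[Readout error]
\label{lem:readout}
With $n$ from Lemma~\ref{lem:blocks}, a polynomial $1/\eta$ ensures that
$\{\Delta>\varepsilon\}$ has probability at most $\varepsilon2^{-n}$. This holds
under $P_0$ for the zero-initialized state, and under both $P$ and $P_*$ for
the stationary state.
\end{lemma}

\begin{proof}
Split each error kernel according to the interval $(1-l,2-l]$, $l\ge1$, that
contains its earliest time $s$. Only $l=1$ occurs under zero initialization.
Let $\Delta_l$ be the sum over $(r,i,j)$ of the absolute values of the
corresponding parts of $g_r^{ij}-\widehat g_r^{\,ij}$. Then
$\Delta\le\sum_l\Delta_l$, and $\Delta_l$ depends only on increments in
$[1-l,1]$.

By \eqref{eq:gkernel} and Lemma~\ref{lem:kernels}, each part has $L^2(P_0)$ norm
at most $2n^3\eta e^{1-l}$. Put $\eta_1=\kappa^2n^4\eta$. By (F1),
$\|\Delta_l\|_q\le2q\eta_1e^{1-l}$ for all $q\ge2$. Optimizing Markov's
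inequality over $q$ and using $(e/2)^l\ge l/2$ gives
\[
P_0(\Delta_l>\varepsilon2^{-l})\le C\exp(-c\varepsilon l/\eta_1)
\]
for an absolute $c>0$. By \eqref{eq:chisquare}, the densities of $P$ and $P_*$
on $[1-l,1]$ have second moments at most $2^{nl}$. By Cauchy--Schwarz, under
each of the three laws,
\[
\Pr(\Delta>\varepsilon)\le
C\sum_{l\ge1}2^{nl/2}\exp\bigl(-c\varepsilon l/(2\eta_1)\bigr).
\]
This is at most $\varepsilon2^{-n}$ when $\eta_1$ is a sufficiently small
absolute multiple of $\varepsilon/(n+\log(1/\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficiency}]
Lemmas~\ref{lem:blocks} and~\ref{lem:readout}, with \eqref{eq:ratio}, give
\[
\E_0|\hL(Z_1)-\Lambda_1|
\le(e^{2\varepsilon}-1)(1+\varepsilon)+2\varepsilon\le16\varepsilon .
\]
Replace $\varepsilon$ by $\varepsilon/16$. The two versions of
Lemma~\ref{lem:kernels} give (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
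Write the risk of a rule as an integral against $P_0$, and replace each class
likelihood by its readout. By \eqref{eq:l1}, this changes the risk of every rule
by at most $\varepsilon$. The modified risk is minimized pointwise by a function
of $Z_T$. Comparing that rule with the Bayes rule proves the claim.
\end{proof}

\subsection{The limit on pooled tests}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
The formula for $D(T)$ in (F2), stationarity and martingale convergence give
$I=\frac12\E\widehat S_0^{\,2}$. The second inequality in \eqref{eq:converse}
holds because $Z_0$ is a function of past observations. The assertion about
tests on the full record follows from the event inequality in (F2) and
$D(T)\le TI$.

For the first inequality, put $\bar s(z)=\E[S_0\mid Z_0=z]$ and
$\mathcal J=\frac12\E\,\bar s(Z_0)^2$. The stationary state has moments of all
orders. By (F5), there is a process $Z'$ that has this stationary law at every
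time and solves \eqref{eq:cascade} with input
\[
dY'_t=\bar s(Z'_t)\,dt+dB'_t .
\]
Concatenate independent copies of $(Z',dY')$ of duration $\ell\ge1$, and let
$P'$ be the law of the resulting input. By (F2), its relative entropy with
respect to $P_0$ on $[0,T]$ is at most $(T+\ell)\mathcal J$.

Drive a zero-initialized state $Z$ with this input. It obeys the same equations
as the concatenated $Z'$, except that $Z'$ is reset at multiples of $\ell$. The
resets have second moments bounded independently of $\ell$. Variation of
constants, applied first to $z-z'$ and then to $w-w'$, gives
\[
\E_{P'}|Z_t-Z'_t|\le c_1e^{-c_2(t\bmod\ell)},
\]
with $c_1,c_2>0$ independent of $t$ and $\ell$.

Fix a pooled test. Its function $F$ is bounded and continuous, and $Z'_t$ has a
fixed law. The last bound therefore implies
\[
\lim_{\ell\to\infty}\ \limsup_{T\to\infty}\
\frac1T\int_0^T\E_{P'}|F(Z_t)-F(Z'_t)|\,dt=0 .
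\]
By the law of large numbers over the independent blocks, the time average of
$F(Z')$ converges to the stationary mean, which lies in the open set
$\mathcal O$. Hence $\liminf_TP'(\mathcal A_T)\to1$ as $\ell\to\infty$. Finally,
(F2) gives
\[
P'(\mathcal A_T)\log\frac1{P_0(\mathcal A_T)}\le(T+\ell)\mathcal J+\log2 .
\]
Divide by $T$, and let first $T$ and then $\ell$ tend to infinity.
\end{proof}

\subsection{From a terminal readout to mean pooling}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
Put $K=(5+\log\kappa)/\varepsilon$ and choose the unit of time so that $I=K$.
By \eqref{eq:restart},
\[
K-\log\kappa\le D(1)\le K .
\]
Apply Lemmas~\ref{lem:blocks}--\ref{lem:readout} with accuracy
$\varepsilon_1=1/(3n_0)$ and stationary initialization. The cascade has at most
$(\kappa/\varepsilon)^C$ modes. Define
\[
\phi(z)=\min\{\log_+\hL(z),n_0\},\qquad
\psi(z)=\log\E_0\bigl[e^{\phi(Z_1)}\mid Z_0=z\bigr],\qquad
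F=\phi-\psi .
\]
Both $\phi$ and $\psi$ are continuous and take values in $[0,n_0]$. This choice
of $F$ is the Donsker--Varadhan construction \cite{dv}.

Under $P_*$, the record on $[0,1]$ is pure noise. By \eqref{eq:ratio} and
Lemmas~\ref{lem:blocks} and~\ref{lem:readout},
\[
\E_{P_*}e^{\phi(Z_1)}
\le1+e^{2\varepsilon_1}(1+\varepsilon_1)+\varepsilon_1\le4 .
\]
The left side equals $\E e^{\psi(Z_0)}$, so Jensen's inequality gives
$\E\psi(Z_0)\le\log4$.

Under $P$, Lemma~\ref{lem:blocks} gives
\[
P(\tL<\Lambda_1/2)=\E_0\bigl[\Lambda_1\mathbf 1\{\tL<\Lambda_1/2\}\bigr]
\le2\varepsilon_1 .
\]
By Lemma~\ref{lem:readout} and \eqref{eq:ratio}, it follows that
$\hL(Z_1)\ge\Lambda_1/3$ outside an event of probability at most
$3\varepsilon_1=1/n_0$. Hence
\[
\E\phi(Z_1)\ge\E\min\{\log_+\Lambda_1,n_0\}-\log3-1 .
\]
By \eqref{eq:chisquare}, $P(\log\Lambda_1>x)\le2^{n_0}e^{-x}$. The expectation
on the right is therefore at least $D(1)-1$. By stationarity,
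\[
\E F(Z_0)\ge D(1)-2-\log12>K-\log\kappa-5=(1-\varepsilon)I .
\]

It remains to bound the exponential moment. Under $P_0$ the state is Markov.
For every $s\in[0,1]$ and integer $r\ge1$, from any initial state,
\[
\E_0\exp\sum_{j=0}^{r-1}\bigl(\phi(Z_{s+j+1})-\psi(Z_{s+j})\bigr)=1 .
\]
The sum differs from $\sum_{j=0}^{r-1}F(Z_{s+j})$ by at most $n_0$. Averaging
over $s$ and applying Jensen's inequality gives
$\E_0\exp\int_0^rF(Z_t)\,dt\le e^{n_0}$. Since $F\le n_0$, the bound
$e^{2n_0}$ holds for every real $T>0$. This proves \eqref{eq:pooled}, and
Markov's inequality gives the exponent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:filter}]
By orthogonality of conditional expectations, the left side equals
$2I-\E\bigl[\E[S_t\mid Z_t]^2\bigr]$. By Proposition~\ref{prop:converse} and
Theorem~\ref{thm:pooled}, this is at most
$2I-2\mathcal E\le2\varepsilon I=\varepsilon\,\E\widehat S_t^{\,2}$.
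\end{proof}

\subsection{The single-bank boundary}
\label{app:onebank}

We first record a moment bound for \eqref{eq:gated}. The process $\xi$ has
covariance $e^{-|v|}$, and its odd moments vanish. For ordered times,
\[
\E\,\xi_{t_1}\cdots\xi_{t_{2q}}=\prod_{j=1}^qe^{-(t_{2j}-t_{2j-1})}.
\]
This is one of the nonnegative terms in Wick's formula for the Gaussian process
with the same covariance. Convolution with $e^{-|v|}$ has norm $2$ on $L^2$.
Comparing moments and using $0\le O_t\le1$ therefore gives
\begin{equation}
\E\exp\int f(t)S_t\,dt\le\exp\bigl(\gamma^2\|f\|_2^2\bigr)
\qquad(f\in L^1\cap L^2\text{ real}).
\label{eq:subgaussian}
\end{equation}
The same bound holds when the gate is always open. Conditioning on $S'$ then
gives $D(T)\le\log\E e^{R_T}\le\gamma^4T$, as claimed after
Theorem~\ref{thm:sufficiency}.

\begin{proof}[Proof of Theorem~\ref{thm:onebank}]
\emph{The optimal exponent.}
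Use the subscript ``on'' for the signal whose gate is always open. For that
signal, $z=\int_{-\infty}^0e^s\,dY_s$ satisfies $\E[S_0z]=\gamma^2/2$ and
$\E z^2=(1+\gamma^2)/2$. By Cauchy--Schwarz,
\[
I_{\rm on}=\tfrac12\E\widehat S_0^{\,2}
\ge\frac{(\E S_0z)^2}{2\,\E z^2}=\frac{\gamma^4}{4(1+\gamma^2)} .
\]
As $\delta\to0$, the gated observation law on $[0,t]$ converges in total
variation to $pP_{\rm on}+(1-p)P_0$. The relative entropy of this mixture with
respect to $P_0$ is $pD_{\rm on}(t)$ minus the mutual information between the
record and a binary label. It is thus at least $pD_{\rm on}(t)-\log2$.
Lower semicontinuity and $I\ge D(t)/t$ give
$\liminf_{\delta\to0}I\ge(pD_{\rm on}(t)-\log2)/t$ for every $t$. Letting
$t\to\infty$, we obtain, for all sufficiently small $\delta$,
\begin{equation}
I\ge p\gamma^4/5 .
\label{eq:Ilower}
\end{equation}

\emph{The state of a single bank.}
Let $f_1,\dots,f_d$ be an orthonormal basis in $L^2(0,\infty)$ for the real span
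of the real and imaginary parts of the kernels $e^{\lambda_mv}$. Then
$d\le2M\le\gamma^{-2}$. Observing the stationary state $Z_0$ is equivalent to
observing $V+\Xi$, where
\[
V_l=\int_0^\infty f_l(v)S_{-v}\,dv
\]
and $\Xi$ is an independent standard normal vector in $\R^d$. By
\eqref{eq:subgaussian}, $\E e^{x\cdot V}\le e^{\gamma^2|x|^2}$. In particular
$\E V=0$ and $\E|V|^2\le2d\gamma^2\le2$.

Define
\[
\varrho_0(x)=\E e^{x\cdot V-|V|^2/2},\qquad
\varrho_1(x)=\E\bigl[S_0e^{x\cdot V-|V|^2/2}\bigr].
\]
Jensen's inequality gives $\varrho_0\ge e^{-1}$ everywhere. Let $(S'_0,V')$ be
an independent copy of $(S_0,V)$. By Bayes' formula,
\[
\E\bigl[\E[S_0\mid Z_0]^2\bigr]
=\E\frac{\varrho_1(\Xi)^2}{\varrho_0(\Xi)}
\le e\,\E\bigl[S_0S'_0e^{V\cdot V'}\bigr]
=e\,\E\bigl[S_0S'_0\sinh(V\cdot V')\bigr],
\]
where the last equality uses the symmetry $S\mapsto-S$.

Since $0\le\E S_0S_{-v}\le p\gamma^2e^{-v}$, Bessel's inequality bounds the
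linear term of the hyperbolic sine by
\[
\E[S_0S'_0\,V\cdot V']=|\E S_0V|^2\le p^2\gamma^4/2 .
\]
For the remainder, put $\theta=1/(4\gamma)\ge1$. Two applications of the bound
on $\E e^{x\cdot V}$ give
\[
\E e^{\pm\theta V\cdot V'}
\le\E e^{\gamma^2\theta^2|V|^2}
=\E e^{\sqrt2\,\gamma\theta\,\Xi\cdot V}
\le\E e^{2\gamma^4\theta^2|\Xi|^2}
=(1-\gamma^2/4)^{-d/2}\le2 .
\]
Because $|\sinh x-x|\le\theta^{-3}\cosh(\theta x)$ and $|S_0S'_0|\le\gamma^2$,
the remainder is at most $128\gamma^5$. Using $\gamma\le p^2/1000$, we conclude
that
\[
\tfrac12\E\bigl[\E[S_0\mid Z_0]^2\bigr]
\le\frac e2\Bigl(\frac{p^2\gamma^4}2+128\gamma^5\Bigr)\le p^2\gamma^4 .
\]
This bound is uniform in the poles and in $\delta$. Together with
\eqref{eq:Ilower} and Proposition~\ref{prop:converse}, it proves the theorem.
\end{proof}

\end{document}
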